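# Convergence rates for covariance estimation and principal component analysis with one observation per curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance estimation for functional data is generally held to require two or more observations on a curve. We show that a single noisy observation per curve yields polynomial rates when the process is a finite sum of smooth components, in general position, with independent non-Gaussian scores. The components, the score distributions and the error distribution are all unknown and nonparametric. With two derivatives, the covariance function and its eigenfunctions are estimated at the rate $n^{-2/7}$ uniformly and $n^{-5/14}$ in $L^2$, the eigenvalues at the rate $n^{-3/7}$, and the error variance at the rate $n^{-1/2}$. We prove that the first three rates are minimax, and that they remain so if $n^{5/7}$ of the curves are measured a second time. Outside a finite set of time points, the usual one-dimensional strong uniform rate holds. A local version of that rate holds with infinitely many components.

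*AMS 2020 subject classifications.* Primary 62R10; secondary 62G20, 62H25.

*Key words and phrases.* Cross-sectional data, cumulants, functional data analysis, independent components, minimax rate, principal components.

## 1. Introduction

The covariance function and its eigenfunctions describe how individual trajectories depart from their mean. With sparse longitudinal data they are estimated by pooling products of observations taken on the same curve; see Yao, Müller and Wang (2005) and Hall, Müller and Wang (2006). Li and Hsing (2010) obtained strong uniform rates for this approach, with arbitrary numbers $m_i\ge2$ of observations per curve. Later developments include Zhang and Wang (2016), Zhou, Wei and Yao (2022) and the minimax theory of Yan and Yao (2026). For the reduced-rank model of James, Hastie and Sugar (2000), rates were derived by Paul and Peng (2009) and He, Huang and He (2024).

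All of this work relies on repeated measurements. The first simulation in Li and Hsing (2010) uses a finite-rank process with independent scores, and includes the case $m_i=1$. Only the mean is estimated in that case, the covariance being declared inestimable for lack of information within curves. For their Gaussian scores this is correct, and Belhakem (2026, Proposition 5.2) gives a minimax version of the Gaussian obstruction. We ask what happens in the same model when the scores are not Gaussian. How accurately can a cross-sectional sample determine the principal components, and how much is lost by never seeing a subject twice?

Several other subjects suggest that something can be recovered. Independence and non-normality identify loadings in independent component analysis [Comon (1994)], where a whole vector is observed. The underlying use of analytic characteristic functions goes back to Marcinkiewicz (1939); see Kagan, Linnik and Rao (1973). Beran and Hall (1992) recover the laws of independent random coefficients from conditional moments, but their regressors are known. Basu and Bresler (2000) use moments to identify unknown projection directions in planar tomography. Huang, Li and Wang (2013) identify mixtures of regression curves, joining branches through a transversality condition, and we borrow that idea. To our knowledge, no rates for functional principal components from one observation on each of $n$ independent curves have been published.

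We determine these rates. The marginal distributions carry first-order information about every component, except at finitely many times where a component vanishes or two suitably scaled components meet. Those times govern the global rates. The table compares the exponents $a$ in $n^{-a}$, ignoring logarithms. Its first row needs neither finite rank nor independence.

| | $R$, uniform | $\psi_j$, uniform | $\psi_j$, $L^2$ | $\omega_j$ | $\sigma^2$ |
|---|---|---|---|---|---|
| Bounded $m_i\ge2$, Li and Hsing (2010) | 1/3 | 2/5 | 2/5 | 1/2 | 2/5 |
| $m_i=1$, this paper | 2/7 | 2/7 | 5/14 | 3/7 | 1/2 |

Section 2 defines the model and the estimators. Section 3 states and discusses the results, and Section 4 works through an example. The proofs are in Section 5.

## 2. Model and methodology

We observe independent copies $(T_i,Y_i)$, $i=1,\dots,n$, of $(T,Y)$, where

$$
Y=X(T)+U,\qquad X(t)=\mu(t)+\sum_{k=1}^K\xi_k\phi_k(t),\qquad t\in[0,1].\tag{2.1}
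$$

The variables $T,U,\xi_1,\dots,\xi_K$ are independent, and $T$ has an unknown density $f$. The scores $\xi_k$ have mean zero and variance one. The error $U$ has mean zero and variance $\sigma^2$. Put $\xi_0=U$, $\phi_0=1$ and $\phi=(\phi_1,\dots,\phi_K)^\top$. The covariance function is

$$
R(s,t)=\sum_{k=1}^K\phi_k(s)\phi_k(t)=\sum_j\omega_j\psi_j(s)\psi_j(t),
$$

with eigenvalues $\omega_1\ge\omega_2\ge\cdots$ and orthonormal eigenfunctions $\psi_j$. Independent principal component scores correspond to $\phi_k=\omega_k^{1/2}\psi_k$, but our upper bounds do not require orthogonality. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and uniform norms. All intervals have positive length.

The parameter $\theta$ consists of $\mu$, $\phi$ and the laws of $\xi_0,\dots,\xi_K$. For known $K$ and $B\ge1$, let $\Theta$ be the set of parameters such that:

- each $g\in\{\mu,\phi_1,\dots,\phi_K\}$ satisfies $|g|\le B$, $|g'|\le B$ and $|g'(s)-g'(t)|\le B|s-t|$;
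- $\mathbb E\exp(|\xi_k|/B)\le2$ for $0\le k\le K$.

We use $C^1$ convergence for the functions and weak convergence for the laws. Then $\Theta$ is compact and metrizable, and all moments are continuous in $\theta$.

Let $M_\theta(z,t)=\mathbb E_\theta(e^{zY}\mid T=t)$ for complex $z$, and $m_r(t;\theta)=\mathbb E_\theta(Y^r\mid T=t)$. For an interval $I\subset[0,1]$, define

$$
\nu_{z,\theta}(I)=\frac1n\sum_{T_i\in I}\{e^{zY_i}-M_\theta(z,T_i)\},\qquad
\nu^{(r)}_\theta(I)=\frac1n\sum_{T_i\in I}\{Y_i^r-m_r(T_i;\theta)\}.
$$

A *gauge* is a function $v$ of intervals, nondecreasing under inclusion, with $|I|\le v(I)\le2$. Put $\|\nu\|_v=\sup_I|\nu(I)|/v(I)$. Our first estimator $\hat\theta$ is a measurable minimizer over $\Theta$ of

$$
Q_n(\theta)=\sup_{|z|\le\tau}\|\nu_{z,\theta}\|_{v_1},\qquad v_1(I)=(|I|+n^{-1/2})^{1/2},\qquad\tau=\frac1{20B^2}.
$$

Fitting residual sums over all intervals at once is a device from nonparametric regression [Nemirovski (2000)], and it requires no bandwidth. The estimators $\hat\mu,\hat R,\hat\omega_j,\hat\psi_j,\hat\sigma^2$ are the corresponding features of $\hat\theta$.

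A second step removes logarithms from the rates. Let $\kappa_{rk}$ be the $r$th cumulant of $\xi_k$. For $r\ge2$, the $r$th cumulant of $Y$ given $T=t$ is $F_r(\kappa,\phi(t))$, where

$$
F_r(\kappa,x)=\kappa_{r0}+\sum_{k=1}^K\kappa_{rk}x_k^r.\tag{2.2}
$$

Fix integers $3\le q\le p$, and let $\mathcal R=\{2\}\cup\{q,\dots,p\}$ and $F=(F_r)_{r\in\mathcal R}$. The vector $\kappa$ collects the free coefficients of $F$, namely $\sigma^2$ and the $\kappa_{rk}$ with $q\le r\le p$ and $0\le k\le K$. Define

$$
J_\theta(t)=\partial_xF(\kappa,\phi(t))=\big(r\kappa_{rk}\phi_k(t)^{r-1}\big)_{r\in\mathcal R,\,1\le k\le K}.
$$

Write $\operatorname{sv}$ for the $K$th largest singular value. With $b_n=n^{-1/7}$, set

$$
v_2(I)=\min\Big[1,\ (|I|+b_n)^{1/2}\Big\{1+b_n^{-1}\sup_{t\in I}\operatorname{sv}J_{\hat\theta}(t)\Big\}^{1/5}\Big].
$$

The refined estimator $\check\theta$ is a measurable minimizer over $\Theta$ of

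$$
(\log n)^{-1/2}Q_n(\theta)+\max_{r\le p}\|\nu_\theta^{(r)}\|_{v_2}.\tag{2.3}
$$

It demands the closest fit where (2.2) is hardest to invert.

## 3. Asymptotic theory

Let $\rho_k\in(0,\infty]$ be the radius of convergence of $\sum_r\kappa_{rk}z^r/r!$. We use the following conditions.

**(C1)** The density $f$ is Lipschitz and bounded away from zero on $[0,1]$.

**(C2)** $\rho_k<\infty$ for $1\le k\le K$.

**(C3)** There is an interval $I_0$ such that $1,\phi_1^2,\dots,\phi_K^2$ are linearly independent on every subinterval of $I_0$.

**(C4)** With $w_k=\phi_k/\rho_k$, the function $\prod_{k=1}^Kw_k\prod_{1\le k<l\le K}(w_k^2-w_l^2)$ has a nonzero derivative at each of its zeros in $[0,1]$.

Denote the finite zero set in (C4) by $\mathcal S$.

For a sub-Gaussian score, (C2) says exactly that the score is not normal. Indeed, if $\rho_k=\infty$, its moment generating function is $e^L$ with $L$ entire and $\operatorname{Re}L(z)\le C(1+|z|^2)$, so $L$ is quadratic. Condition (C2) also holds for gamma, Laplace and logistic scores. The scores may be symmetric or identically distributed, and the error may be normal. Condition (C4) is one of general position: by Sard's theorem, it holds after adding almost any constant vector to $\phi$.

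Statements about $\psi_j$ refer to a positive simple eigenvalue, and the sign of an estimated eigenfunction is chosen to minimize its error.

### 3.1. Identification and strong uniform rates

**Theorem 3.1.** *Let $\theta\in\Theta$ satisfy (C2)–(C4). Suppose that $\tilde\theta\in\Theta$ has $m_r(\cdot;\tilde\theta)=m_r(\cdot;\theta)$ for all $r$. Then $\tilde\mu=\mu$, $\tilde\sigma^2=\sigma^2$, and $\tilde\phi=\phi$ up to the order and signs of the components. In particular, $\tilde R=R$.*

**Theorem 3.2.** *Assume (C1), and let the true parameter $\theta\in\Theta$ satisfy (C2)–(C4). Then, almost surely:*

*(a) $\|\hat\mu-\mu\|_\infty=O\{(\log n/n)^{2/5}\}$ and $\hat\sigma^2-\sigma^2=O\{(\log n/n)^{1/2}\}$;*

*(b) $\|\hat R-R\|_\infty$ and $\|\hat\psi_j-\psi_j\|_\infty$ are $O\{(\log n/n)^{2/7}\}$;*

*(c) $\|\hat R-R\|$ and $\|\hat\psi_j-\psi_j\|$ are $O\{(\log n/n)^{5/14}\}$;*

*(d) $\hat\omega_j-\omega_j=O\{(\log n/n)^{3/7}\}$;*

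*(e) for every closed $A\subset[0,1]$ disjoint from $\mathcal S$,*

$$
\sup_{s,t\in A}|\hat R(s,t)-R(s,t)|+\sup_{t\in A}|\hat\psi_j(t)-\psi_j(t)|=O\{(\log n/n)^{2/5}\}.
$$

**Discussion.**

1. The competitor in Theorem 3.1 need not satisfy (C2)–(C4). It may have zero components, so $K$ is the smallest rank compatible with the observed law in this class.

2. None of (C2)–(C4) can simply be omitted. With normal scores, $\phi(t)$ can be rotated by an orthogonal matrix depending on $t$. A constant component, such as the first one in the simulation of Li and Hsing (2010), cannot be told from the error. With a symmetric score, the components $(t-t_0)^2$ and $(t-t_0)|t-t_0|$ give the same observed law and different covariances.

3. In (e), the covariance between two distant times is estimated as fast as the mean, although no subject is seen at both.

### 3.2. Minimax rates

For the next two results, $\theta^\circ\in\Theta$ is a fixed parameter satisfying (C2)–(C4), and (C1) holds. The true parameter ranges over a fixed neighborhood of $\theta^\circ$ in $\Theta$.

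**Theorem 3.3.** *Let $q$ be sufficiently large, and let $p$ be sufficiently large given $q$. There is a neighborhood $\mathcal N$ of $\theta^\circ$ such that, uniformly over $\theta\in\mathcal N$,*

$$
\begin{aligned}
\|\check R-R\|_\infty+\|\check\psi_j-\psi_j\|_\infty&=O_p(n^{-2/7}),&\qquad\check\omega_j-\omega_j&=O_p(n^{-3/7}),\\
\|\check R-R\|+\|\check\psi_j-\psi_j\|&=O_p(n^{-5/14}),&\check\sigma^2-\sigma^2&=O_p(n^{-1/2}).
\end{aligned}
$$

Call $r_n$ a *lower rate at $\theta^\circ$* for a given loss if, for every neighborhood $\mathcal N$ of $\theta^\circ$, there is $c>0$ with

$$
\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{\theta\in\mathcal N}\mathbb P_\theta(\text{loss}\ge cr_n)\ge1/4.
$$

**Theorem 3.4.** *Suppose also that, at $\theta^\circ$, the scores are bounded, $U$ is normal with $\sigma^2>0$, and $\phi_k=\omega_k^{1/2}\psi_k$ with distinct $\omega_k$. Let $K\ge2$, and let the bounds on the $\phi_k$ in the definition of $\Theta$ hold with a constant smaller than $B$.*

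*(a) The rates $n^{-2/7}$ in the uniform norm and $n^{-5/14}$ in $L^2$ are lower rates for $R$. They are also lower rates for each $\psi_k$ that has a zero in $(0,1)$, which is all but at most one of $\psi_1,\dots,\psi_K$.*

*(b) If $K=2$, the two scores have the same law, and $\phi_1(t_0)=\phi_2(t_0)$ for some $t_0\in(0,1)$, then $n^{-3/7}$ is a lower rate for $\omega_1$ and $\omega_2$.*

*Both statements remain true when $f$, $\mu$ and the laws of $\xi_0,\dots,\xi_K$ are known, the components are known to be orthogonal, and $O(n^{5/7})$ prespecified curves are measured a second time, at independent times and with independent errors.*

**Discussion.**

1. Orthogonality forces eigenfunctions to change sign. The rates in (a) are therefore the exact local minimax rates at every parameter covered by the theorem.

2. Near a point $t_0$ of degeneracy, a bump of height $h^2$ and width $h$ changes the conditional law by only $O(h^3)$. The balance $nh^7\asymp1$ then gives the three errors $h^2$, $h^{5/2}$ and $h^3$. Deterioration of pointwise rates near the zeros of a function is studied, for other nonlinear inverse problems, by Ray and Schmidt-Hieber (2016).

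3. By (b), root-$n$ estimation of eigenvalues can be impossible with one observation per curve, even though $\sigma^2$ is estimated at that rate.

4. If $N$ curves are measured twice, Corollary 3.7 of Li and Hsing (2010) gives the uniform rate $(\log N/N)^{2/5}$ for $\psi_j$ from those curves alone, under their conditions. This is $o(n^{-2/7})$ once $N/(n^{5/7}\log n)\to\infty$. Up to a logarithm, $n^{5/7}$ is thus the number of follow-up visits at which longitudinal information starts to improve that rate.

### 3.3. Infinitely many components

Finite rank is not needed to estimate the local shape of a component. Let $\hat M(z,t)$ be the local-linear smoother of $e^{zY_i}$ on $T_i$. Use a bandwidth $h\asymp(\log n/n)^{1/5}$ and a symmetric Lipschitz density on $[-1,1]$ as kernel. This estimator is an entire function of $z$.

**Theorem 3.5.** *Consider (2.1) with $K\le\infty$. Assume (C1), $\mu\in C^2$, $\sum_l\|\phi_l\|_{C^2}^2<\infty$, and $\mathbb E\exp(\xi_l^2/B^2)\le2$ for all $l\ge0$. Fix $k\ge1$ such that $\xi_k$ is not normal and there is no interval on which $\phi_k$ is a multiple of another $\phi_l$, $l\ge0$.*

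*Then each $t_0$ in a dense open subset of $[0,1]$ has a neighborhood $I$ and a disc $\mathbb D\subset\mathbb C$ with the following property. If $\hat z(t)$ is the average of the zeros of $\hat M(\cdot,t)$ in $\mathbb D$, counted with multiplicity, then*

$$
\sup_{t\in I}\left|\frac{\hat z(t_0)}{\hat z(t)}-\frac{\phi_k(t)}{\phi_k(t_0)}\right|=O\{(\log n/n)^{2/5}\}\qquad\text{a.s.}
$$

**Discussion.** Each non-Gaussian component is traced by a moving complex zero of the conditional moment generating function. The disc, which selects the zero to follow, depends on the true law but not on $n$. We do not claim a global rate for $R$ when $K=\infty$.

## 4. An example

Take $K=2$, normal errors, scores uniform on $[-\sqrt3,\sqrt3]$, and

$$
\psi_1(t)=\sqrt2\cos\pi t,\qquad\psi_2(t)=\sqrt2\cos2\pi t,\qquad(\omega_1,\omega_2)=(0.6,0.3),
$$

with $\phi_k=\omega_k^{1/2}\psi_k$. Then $\rho_1=\rho_2=\pi/\sqrt3$. Condition (C3) holds because $1,\cos2\pi t,\cos4\pi t$ are linearly independent on every interval.

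The components vanish at $1/4$, $1/2$ and $3/4$. Their absolute values meet where $\cos\pi t=\pm(\sqrt{10}-\sqrt2)/4$, and $\phi_1=\phi_2$ at the point with the negative sign. All five zeros in (C4) are simple. For large $B$, Theorems 3.3 and 3.4 therefore show that $n^{-2/7}$, $n^{-5/14}$ and $n^{-3/7}$ are all exact local minimax rates here.

The mechanism can be seen directly if the score and error laws are treated as known. The second and fourth conditional cumulants are

$$
\sigma^2+\phi_1^2+\phi_2^2\qquad\text{and}\qquad-\tfrac65(\phi_1^4+\phi_2^4).
$$

They determine $\phi_1^2$ and $\phi_2^2$ as the roots of a quadratic. Recovery of $\phi$ is smooth except at a double root or a zero root, that is, on $\mathcal S$. The theorems show that ignorance of the laws costs nothing in rate. We do not address the numerical minimization of the criteria, which are not convex.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

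### 5.1. Proof of Theorem 3.1

In this subsection $\theta$ satisfies (C2)–(C4), and $w_0=1$. The *growth* of a sequence $a=(a_r)$ is

$$
\operatorname{gr}(a)=\limsup_{r\to\infty}|a_r/r!|^{1/r}.
$$

Cumulant sequences in $\Theta$ have finite growth, and $(\kappa_{rk}\phi_k(t)^r)_r$ has growth $|w_k(t)|$ for $k\ge1$. Multiplication by a nonzero polynomial in $r$ preserves growth. The growth of a finite sum is at most the largest growth of its terms. Considering the term of largest growth gives the following principle.

**(G)** *If finitely many sequences of finite growth sum to zero for all large $r$, and their positive growths are distinct, then all of them have growth zero.*

The first lemma separates the unknown cumulants from the unknown components.

**Lemma 1.** *Every interval $I\subset I_0$ contains interior points $t_1,\dots,t_{K+2}$ with the following properties.*

*(a) The matrix $A_r=(\phi_k(t_i)^r)_{1\le i\le K+2,\,0\le k\le K}$ has rank $K+1$ for $r=2$ and for all large $r$.*

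*(b) For all large $q$, and all large $p$ given $q$, the map*

$$
\Phi(\kappa,x_1,\dots,x_{K+2})=\big(F(\kappa,x_i)\big)_{i\le K+2}
$$

*has an injective derivative at the true $\kappa$ and $x_i=\phi(t_i)$.*

*Proof.* By (C3), $A_2$ has full column rank on a nonempty open set of tuples $(t_i)$. Also by (C3), no $w_k$ vanishes on a subinterval of $I$, and no ratio $|w_k/w_l|$ with $k\ne l$ is constant on one.

For a map $\alpha:\{1,\dots,K+2\}\to\{0,\dots,K\}$, put $W_\alpha=\prod_i|w_{\alpha(i)}(t_i)|$. Varying one coordinate shows that the closed sets $\{W_\alpha=0\}$ and $\{W_\alpha=W_{\alpha'}\}$, $\alpha\ne\alpha'$, have empty interior. We can therefore choose the $t_i$ so that $A_2$ has full column rank and all $W_\alpha$ are positive and distinct.

The determinant of the first $K+1$ rows of $A_r$ is a signed sum of $r$th powers. Their bases have distinct moduli, each of the form $\rho_1\cdots\rho_KW_\alpha$ with $\alpha(K+2)=0$. One term dominates for large $r$, which proves (a).

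Take $q$ so that (a) holds for $r\ge q$. Write a vector in the kernel of the derivative as $(\dot\kappa,\dot x)$, with $\dot x_{ik}=\eta_{ik}\phi_k(t_i)$. Then

$$
A_r(\dot\kappa_{r0},\dots,\dot\kappa_{rK})^\top+r\,y_r=0,\qquad
y_r=\Big(\sum_{k=1}^K\kappa_{rk}\eta_{ik}\phi_k(t_i)^r\Big)_i,\qquad r\in\mathcal R,\tag{5.1}
$$

where $\dot\kappa_{2k}=0$ for $k\ge1$. Hence $\det[A_r,y_r]=0$ for $q\le r\le p$. These determinants are linear forms in the finite-dimensional vector $\eta$. For large $p$ they span all such forms with $r\ge q$, so the determinant vanishes for every $r\ge q$.

Expansion gives

$$
\det[A_r,y_r]=\sum_\alpha\pm(\eta_{ik}-\eta_{jk})\,\kappa_{rk}\Big\{\prod_l\phi_{\alpha(l)}(t_l)\Big\}^r.
$$

The sum is over surjections $\alpha$ whose repeated value $k=\alpha(i)=\alpha(j)$, $i<j$, is nonzero. A term with $\eta_{ik}\ne\eta_{jk}$ has growth $\rho_1\cdots\rho_KW_\alpha$. By (G) there is no such term, so $\eta_{ik}=\eta_k$ does not depend on $i$.

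Equation (5.1) with $r=2$ now reads $A_2(\dot\kappa_{20},2\eta_1,\dots,2\eta_K)^\top=0$. Thus $\eta=0$ and $\dot\kappa_{20}=0$. The other equations in (5.1), together with (a), give $\dot\kappa=0$. ∎

The second lemma shows that the Jacobian degenerates at most linearly. We set the distance to the empty set equal to one.

**Lemma 2.** *Fix $q\ge3$ and let $p$ be sufficiently large. For every matrix function $\bar J$ sufficiently close to $J_\theta$ in $C^1$, there is a set $\mathcal S(\bar J)$, with one point near each point of $\mathcal S$, such that*

$$
\operatorname{sv}\bar J(t)\ge c\operatorname{dist}(t,\mathcal S(\bar J)),\qquad t\in[0,1].\tag{5.2}
$$

*The constant $c$ does not depend on $\bar J$. Moreover, $\mathcal S(J_\theta)=\mathcal S$, and $\mathcal S(\bar J)\to\mathcal S$ as $\bar J\to J_\theta$.*

*Proof.* First use all rows $r\in\{2,q,q+1,\dots\}$, and call the columns $J_1,\dots,J_K$. Since $\operatorname{gr}J_k(t)=|w_k(t)|$, (G) shows that the columns are independent for $t\notin\mathcal S$. We claim that at $t_0\in\mathcal S$ some $K\times K$ minor is nonzero or has a nonzero derivative. By (C4), exactly one of the factors $w_k$, $w_k\pm w_l$ vanishes at $t_0$. After relabeling there are two cases.

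Suppose that $\phi_1(t_0)=0$. Then $J_1(t_0)=0$, and the only nonzero entry of $J_1'(t_0)$ is $2\phi_1'(t_0)$, in row $2$. The other columns have distinct positive growths. So $J_1',J_2,\dots,J_K$ are independent at $t_0$, and the claim follows.

Suppose instead that $|w_1(t_0)|=|w_2(t_0)|>0$, and evaluate everything at $t_0$. Put $\gamma_k=\phi_k'/\phi_k$. Condition (C4) gives $\gamma_1\ne\gamma_2$. If the columns are independent, the claim holds. Otherwise $\sum_ku_kJ_k=0$ for some $u\ne0$. Deleting either $J_1$ or $J_2$ leaves an independent family, so we may take $u_1=1$, and then $u_2\ne0$.

The derivatives of the minors at $t_0$ are the minors of $[N,J_2,\dots,J_K]$, where $N=\sum_ku_kJ_k'$. As $J'_{rk}=(r-1)\gamma_kJ_{rk}$,

$$
N_r=(r-1)\sum_{k\ge2}u_k(\gamma_k-\gamma_1)J_{rk}.
$$

If $N=\sum_{k\ge2}a_kJ_k$, then (G) forces each polynomial $(r-1)u_k(\gamma_k-\gamma_1)-a_k$ to vanish identically. This is false for $k=2$, and the claim is proved.

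By compactness of $[0,1]$, finitely many rows supply these minors at the points of $\mathcal S$ and a nonzero minor at every other point. Choose $p$ to include those rows.

Now consider $\bar J$ on a small fixed closed neighborhood $V$ of $t_0\in\mathcal S$. If the chosen minor of $J_\theta$ is nonzero at $t_0$, the corresponding minor $\Delta$ of $\bar J$ is bounded away from zero on $V$, and we put $t_0$ in $\mathcal S(\bar J)$. Otherwise $|\Delta'|\ge c$ on $V$. Then $|\Delta(t)|\ge c|t-\bar t_0|$, where $\bar t_0$ minimizes $|\Delta|$ on $V$, and we put $\bar t_0$ in $\mathcal S(\bar J)$. Note that $|t_0-\bar t_0|\le|\Delta(t_0)|/c\to0$ as $\bar J\to J_\theta$.

Since $\operatorname{sv}\bar J\ge c|\Delta|$, (5.2) holds on these neighborhoods. Outside them, $\operatorname{sv}\bar J$ is bounded below. ∎

*Proof of Theorem 3.1.* Equality of first moments gives $\tilde\mu=\mu$. Shrinking $I_0$ finitely many times gives an interval $I$ with two properties. Each of $1,\phi_1,\dots,\phi_K,\tilde\phi_1,\dots,\tilde\phi_K$ is identically zero or nowhere zero on $I$. Any two of the nonzero ones are proportional on $I$ or on no subinterval of $I$.

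Group the nonzero functions into proportionality classes, with representatives $\chi_j$. Equality of conditional cumulants takes the form

$$
\sum_ja_{jr}\chi_j(t)^r=0,\qquad t\in I,\ r\ge2,
$$

where each sequence $a_j=(a_{jr})_r$ has finite growth. Outside a nowhere dense set of $t$, the positive numbers among $\operatorname{gr}(a_j)|\chi_j(t)|$ are distinct. By (G), every $a_j$ has growth zero.

By (C3), $1,\phi_1,\dots,\phi_K$ lie in different classes. By (C2), no $\phi_k$ with $k\ge1$ can be alone in its class. Each of these $K$ classes therefore contains exactly one $\tilde\phi_l$. After reordering, $\tilde\phi_k=\beta_k\phi_k$ on $I$. Equality of variances and (C3) give $\beta_k^2=1$ and $\tilde\sigma^2=\sigma^2$. Changing the signs of components and scores together, we obtain $\tilde\phi=\phi$ on $I$.

Lemma 1(a) now gives $\tilde\kappa_{rk}=\kappa_{rk}$ for all $k$ and all $r\ge q$, for some $q$. Choose $p$ as in Lemma 2 and put $e=\tilde\phi-\phi$. Then $F(\kappa,\tilde\phi(t))=F(\kappa,\phi(t))$ on $[0,1]$. Taylor's formula and (5.2) yield

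$$
\operatorname{dist}(t,\mathcal S)\,|e(t)|\le C|e(t)|^2.\tag{5.3}
$$

Let $[t_-,t_+]$ be the largest interval containing $I$ on which $e=0$, and suppose that $t_+<1$. As $t\downarrow t_+$, we have $e(t)=o(t-t_+)$, because $e\in C^1$. We also have $\operatorname{dist}(t,\mathcal S)\ge t-t_+$ for $t$ close to $t_+$. So (5.3) forces $e=0$ just to the right of $t_+$, a contradiction. Hence $t_+=1$, and likewise $t_-=0$. ∎

Once $\tilde\phi=\phi$, equation (2.2) also gives $\tilde\kappa_{rk}=\kappa_{rk}$ for every $r$ such that $\phi_0^r,\dots,\phi_K^r$ are independent on $[0,1]$. We use this below.

### 5.2. Proofs of Theorems 3.2 and 3.3

Let $\theta^\circ$ satisfy (C2)–(C4). Fix $t_1,\dots,t_{K+2}$, $q$ and $p$ as in Lemmas 1 and 2 for $\theta^\circ$. Put $\delta=(\log n/n)^{1/2}$, let $P_n$ be the empirical measure of the $T_i$, and identify a function $g$ with the measure $g\,dt$.

For a Lipschitz function $a$, possibly matrix-valued, put $[a]_I=\sup_I|a|+\int_I|a'|$. Integration by parts gives, for every gauge $v$,

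$$
\Big|\int_Ia\,d\nu\Big|\le[a]_I\,v(I)\,\|\nu\|_v.\tag{5.4}
$$

If $t\in I$, the reproducing kernel of the affine functions in $L^2(I)$ is a weight $a$ with $[a]_I\le10/|I|$ that evaluates affine functions at $t$. For this weight, Taylor's formula gives

$$
|g(t)|\le\Big|\int_Iag\Big|+C|I|^2\tag{5.5}
$$

whenever $g'$ has a bounded Lipschitz constant.

**Lemma 3.** *Assume (C1), and let $\tau>0$ satisfy $\sup_t\mathbb E_\theta(e^{20\tau|Y|}\mid T=t)\le C_0$. With $\mathbb P_\theta$-probability at least $1-Cn^{-2}$,*

$$
\sup_{|z|\le\tau}\|\nu_{z,\theta}\|_{v_1}+\|P_n-f\|_{v_1}\le C\delta.
$$

*Here $C$ depends only on $C_0$, $\tau$ and $f$.*

*Proof.* Outside an event of probability $Cn^{-3}$, we have $e^{\tau|Y_i|}\le n^{1/5}$ for all $i$. Multiplying $e^{zY_i}$ by the indicator of this inequality changes its conditional mean by at most $Cn^{-19/5}$.

For fixed $z$ and $I$, the truncated and centered summands are bounded by $Cn^{1/5}$ and have variance at most $C|I|$. By Bernstein's inequality, their average is at most

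$$
C\{\delta|I|^{1/2}+n^{-4/5}\log n\}\le C\delta v_1(I)
$$

in modulus, except with probability $n^{-7}$. Take a union bound over a $1/n$-net of the disc and all intervals with endpoints in $\{0,1/n,\dots,1\}$. There are $O(n^4)$ such pairs.

With probability at least $1-n^{-2}$, each grid cell contains at most $C\log n$ design points. The $z$-derivative of each summand is $O(n^{1/5}\log n)$. Passing to arbitrary $z$ and $I$ thus costs $O(n^{-4/5}\log n)$, whereas $\delta v_1(I)\ge n^{-3/4}$. The same argument, without truncation, bounds $P_n-f$. ∎

For $\tau=1/(20B^2)$, the moment condition holds throughout $\Theta$ with $C_0=2^{K+1}\exp(1)$.

The next two lemmas are deterministic. For $\theta,\tilde\theta\in\Theta$, put

$$
g_r=m_r(\cdot;\tilde\theta)-m_r(\cdot;\theta),\qquad e=\tilde\phi-\phi,\qquad
\bar J(t)=\int_0^1\partial_xF(\kappa,\phi(t)+ue(t))\,du.
$$

Each $m_r$ is a polynomial in $\mu$ and $\phi$ with bounded coefficients. Hence $g_r$, $g_r'$ and the Lipschitz constant of $g_r'$ are bounded uniformly over $\Theta$. When Lemma 2 applies to $\bar J$, write

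$$
d(t)=\operatorname{dist}(t,\mathcal S(\bar J)),\qquad d_I=\inf_Id,\qquad s_I=\inf_I\operatorname{sv}\bar J\ge cd_I.
$$

**Lemma 4.** *For every small $\eta>0$ there are a neighborhood $\mathcal N$ of $\theta^\circ$, an integer $r^*$ and $\epsilon>0$ with the following property. Suppose that $\theta\in\mathcal N$ and $\max_{r\le r^*}\|g_r\|_\infty\le\epsilon$. After changing the order and signs of the components of $\tilde\theta$:*

*(a) $J_\theta$ and $\bar J$ are within $\eta$ of $J_{\theta^\circ}$ in $C^1$.*

*(b) For any gauge $v$, with $\lambda=\max_{r\le p}\|g_r\|_v$, we have $|\tilde\kappa-\kappa|\le C\lambda$ and*

$$
\Big|\int_Iae\Big|\le C\lambda\,[a]_I\,\frac{v(I)}{s_I}\qquad\text{whenever }|I|\le d_I.\tag{5.6}
$$

*Proof.* Consider any sequence of pairs along which $\theta\to\theta^\circ$ and every $\|g_r\|_\infty\to0$. Each limit point of $\tilde\theta$ in the compact set $\Theta$ has the conditional moments of $\theta^\circ$. By Theorem 3.1 and the remark after its proof, it has the same $(\kappa,\phi)$ as $\theta^\circ$ after relabeling. A suitable choice of $\mathcal N$, $r^*$ and $\epsilon$ therefore makes $(\kappa,\phi)$ and $(\tilde\kappa,\tilde\phi)$ as close as we wish to $(\kappa^\circ,\phi^\circ)$, with the functions compared in $C^1$. This proves (a).

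Let $D(t)=F(\tilde\kappa,\tilde\phi(t))-F(\kappa,\phi(t))$. Cumulants are polynomials in moments, so $D=\sum_{r\le p}a_rg_r$ with $[a_r]_{[0,1]}\le C$. By (5.4), $\|D\|_v\le C\lambda$.

For $|s|\le s_0$, with $s_0$ small and fixed, we have the exact identity

$$
\big(D(t_i+s)\big)_i=\Gamma(s)\big(\tilde\kappa-\kappa,\ e(t_1+s),\dots,e(t_{K+2}+s)\big).
$$

Here $\Gamma(s)$ is the derivative of $\Phi$ averaged along the segment joining the two arguments. It is Lipschitz in $s$ and close to the injective matrix of Lemma 1(b), so its left pseudoinverse is bounded and Lipschitz. Apply that pseudoinverse, keep the first block, and average over $s$. Then (5.4) gives $|\tilde\kappa-\kappa|\le C\lambda$.

Next,

$$
\bar Je=F(\kappa,\tilde\phi)-F(\kappa,\phi)=D-\{F(\tilde\kappa,\tilde\phi)-F(\kappa,\tilde\phi)\}.
$$

The term in braces is uniformly $O(\lambda)$ and $v(I)\ge|I|$, so $\|\bar Je\|_v\le C\lambda$.

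On $I$, the left pseudoinverse $\bar J^+$ has norm at most $1/s_I$. Its derivative has norm at most $2|\bar J^+|^2|\bar J'|\le C/s_I^2$. If $|I|\le d_I$, it follows that $[\bar J^+]_I\le C/s_I$. Applying (5.4) to $ae=(a\bar J^+)(\bar Je)$ proves (5.6). ∎

**Lemma 5.** *In the setting of Lemma 4, let $b$ be small and suppose that*

$$
\Big|\int_Iae\Big|\le C[a]_I\,b^{7/2}(|I|+b)^{1/2}\,\frac{(d_I/b)^{1/5}}{d_I}
\qquad\text{whenever }d_I\ge\max(|I|,b/2).\tag{5.7}
$$

*Then $\|e\|_\infty\le Cb^2$, $\|e\|\le Cb^{5/2}$ and $|\tilde\omega_j-\omega_j|\le Cb^3$. Moreover,*

$$
|\tilde R(s,t)-R(s,t)|\le C\{|e(s)|+|e(t)|\},\qquad|\tilde\psi_j(t)-\psi_j(t)|\le C\{|e(t)|+b^3\}.\tag{5.8}
$$

*Proof.* Suppose that $u=d(t)/b\ge1$. Apply (5.5) and (5.7) on an interval containing $t$ of length $h=bu^{-4/15}/2$. This gives

$$
|e(t)|\le C(h^2+b^3u^{-4/5}/h)\le Cb^2u^{-8/15}.
$$

If $d(t)<b$, let $\bar t$ be the nearest point of $\mathcal S(\bar J)$. The points of that set are separated by a fixed distance. So the bound just proved applies at the points at distances $b$ and $2b$ from $\bar t$, on at least one side. Linear extrapolation from them gives $|e(t)|\le Cb^2$, since $e'$ is Lipschitz. This proves the uniform bound. The $L^2$ bound follows because $\int_1^\infty u^{-16/15}du<\infty$.

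Now let $[a]_{[0,1]}\le C$. The set $\{d<b\}$ contributes $O(b^3)$ to $\int ae$. Each set $\{2^lb\le d<2^{l+1}b\}$, $l\ge0$, is a union of a bounded number of intervals of length at most $2^lb$. By (5.7), it contributes $O(b^32^{-3l/10})$. Hence $|\int_0^1ae|\le Cb^3$.

The Gram matrices $G=(\langle\phi_k,\phi_l\rangle)_{k,l\ge1}$ and $\tilde G$ therefore satisfy

$$
\tilde G_{kl}-G_{kl}=\langle e_k,\tilde\phi_l\rangle+\langle\phi_k,e_l\rangle=O(b^3).
$$

The nonzero eigenvalues of $R$ are those of $G$, and $\psi_j=\omega_j^{-1/2}u_j^\top\phi$ for the corresponding unit eigenvector $u_j$ of $G$. Weyl's inequality and perturbation of a simple matrix eigenvector give the bounds for $\omega_j$ and $\psi_j$. Here $\mathcal N$ is taken small enough to preserve the eigengap.

Finally, $\tilde R(s,t)-R(s,t)=e(s)^\top\tilde\phi(t)+\phi(s)^\top e(t)$. ∎

*Proof of Theorem 3.2.* We argue slightly more generally, for later use. Let the true parameter be any $\theta\in\mathcal N$, work on the event of Lemma 3, and let $\tilde\theta$ be any element of $\Theta$ with $Q_n(\tilde\theta)\le C\delta$. The estimator $\hat\theta$ is one such element.

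The $r$th derivative of $\nu_{z,\theta}-\nu_{z,\tilde\theta}$ at $z=0$ is $g_rP_n$. Cauchy's estimate gives $\|g_rP_n\|_{v_1}\le C_r\delta$. By (5.4), we may replace $P_n$ by $f$ and then multiply by $1/f$. Combining the result with (5.5), for $|I|=\delta^{2/5}$, we obtain

$$
\|g_r\|_{v_1}\le C_r\delta,\qquad\|g_r\|_\infty\le C_r\delta^{4/5}.\tag{5.9}
$$

For large $n$, Lemma 4 applies with $v=v_1$ and $\lambda\le C\delta$. Since $s_I\ge cd_I$, (5.6) implies (5.7) with $b=\delta^{2/7}$. Thus Lemma 5 holds with this $b$. In particular,

$$
|\tilde\kappa-\kappa|\le C\delta,\qquad\|e\|_\infty\le C\delta^{4/7}.\tag{5.10}
$$

Now take $\theta=\theta^\circ$ and $\tilde\theta=\hat\theta$. By the Borel–Cantelli lemma, the event of Lemma 3 holds almost surely for all large $n$. Part (a) follows from (5.9) with $r=1$ and from (5.10). Parts (b)–(d) follow from Lemma 5.

For (e), choose $\eta$ so small that $d$ is bounded below on a neighborhood of $A$. Then (5.5) and (5.6), with $|I|=\delta^{2/5}$, give $\sup_A|e|\le C\delta^{4/5}$. Apply (5.8), noting that $b^3=\delta^{6/7}\le\delta^{4/5}$. ∎

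*Proof of Theorem 3.3.* Write $b=b_n$. All bounds below are uniform in $\theta\in\mathcal N$.

We first bound (2.3) at the true parameter. Let $d_\theta(t)=\operatorname{dist}(t,\mathcal S(J_\theta))$, which is nonrandom. On the event of Lemma 3, (5.10) shows that $\operatorname{sv}J_{\hat\theta}$ and $\operatorname{sv}J_\theta$ differ uniformly by $O(\delta^{4/7})=o(b)$. Relabeling does not affect singular values. By (5.2),

$$
v_2(I)\ge c\min\Big[1,\ (|I|+b)^{1/2}\{1+\sup_Id_\theta/b\}^{1/5}\Big].\tag{5.11}
$$

Fix $r\le p$. Given the design, the residuals $Y_i^r-m_r(T_i;\theta)$ are independent and centered, with bounded twelfth moments. Order them by $T_i$ and apply the Doob and Marcinkiewicz–Zygmund inequalities. Averaging over the design gives

$$
\mathbb E\sup_{I'\subset I}|\nu_\theta^{(r)}(I')|^{12}\le C(|I|/n)^6,\qquad|I|\ge1/n.\tag{5.12}
$$

Let $Z_l$ be the supremum of $|\nu_\theta^{(r)}(I)|/(|I|+b)^{1/2}$ over intervals $I\subset\{d_\theta\le2^lb\}$. This set meets $O(2^l)$ cells of a grid with mesh of order $b$. Each such $I$ lies in one of $O(4^l)$ grid intervals, of length at most $C(|I|+b)$. By (5.12), $\mathbb EZ_l\le Cn^{-1/2}2^{l/6}$. By (5.11),

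$$
\|\nu_\theta^{(r)}\|_{v_2}\le C\sup_I|\nu_\theta^{(r)}(I)|+C\sum_{l\ge0}2^{-l/5}Z_l,
$$

and the right side has expectation $O(n^{-1/2})$. Together with Lemma 3, this shows that (2.3) is $O_p(n^{-1/2})$ at $\theta$, and hence at $\check\theta$.

Work on an event of arbitrarily high probability on which Lemma 3 holds and both values of (2.3) are at most $Cn^{-1/2}$. Take $\tilde\theta=\check\theta$. Then $Q_n(\check\theta)\le C\delta$, so (5.9) and (5.10) hold. In addition, $\|g_rP_n\|_{v_2}\le Cn^{-1/2}$ for $r\le p$.

Since $g_r'$ is Lipschitz, (5.9) gives $\|g_r'\|_\infty\le C\|g_r\|_\infty^{1/2}\le C\delta^{2/5}$. Also $v_1\le\sqrt2\,v_2$. By (5.4) and Lemma 3,

$$
\|g_r(P_n-f)\|_{v_2}\le C\delta^{7/5}=o(n^{-1/2}).
$$

Multiplication by $1/f$ now gives $\max_{r\le p}\|g_r\|_{v_2}\le Cn^{-1/2}=Cb^{7/2}$. Lemma 4 with $v=v_2$ yields the rate for $\check\sigma^2$.

It remains to verify (5.7). By (5.10), applied to both estimators, $\operatorname{sv}J_{\hat\theta}$ and $\operatorname{sv}\bar J$ differ uniformly by $o(b)$. If $d_I\ge\max(|I|,b/2)$, then

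$$
b+\sup_I\operatorname{sv}J_{\hat\theta}\le s_I+C|I|+2b\le Cs_I.
$$

Consequently,

$$
\frac{v_2(I)}{s_I}\le C(|I|+b)^{1/2}\frac{(s_I/b)^{1/5}}{s_I}\le C(|I|+b)^{1/2}\frac{(d_I/b)^{1/5}}{d_I}.
$$

So (5.6) implies (5.7) with $b=n^{-1/7}$, and Lemma 5 completes the proof. ∎

### 5.3. Proof of Theorem 3.4

Write $\phi$ for the components of $\theta^\circ$, and let $h=n^{-1/7}$. For $x\in\mathbb R^K$, put $W=\sum_{k\ge1}x_k\xi_k$. The density of $W+U$ relative to $N(0,\sigma^2)$ is

$$
\ell(y,x)=\mathbb E\exp\{(yW-W^2/2)/\sigma^2\}.
$$

For bounded $x$, Jensen's inequality gives $\ell\ge c$. Since the scores are bounded, the first two $x$-derivatives of $\ell$ are bounded by $Ce^{C|y|}$.

Suppose that a point $t_0\in(0,1)$ and a direction $\beta\in\mathbb R^K$ satisfy

$$
\beta^\top\partial_x\ell(y,\phi(t_0))=0\qquad\text{for all }y.\tag{5.13}
$$

Consider the alternative $\tilde\phi=\phi+g\beta$, with the other parameters unchanged, where

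$$
g(t)=\epsilon h^2\gamma\{(t-t_0)/h-a\}.
$$

Here $|a|\le2$, and $\gamma$ is smooth and supported in $[-1,1]$, with $\|\gamma\|_{C^2}=1$. For small fixed $\epsilon$ and large $n$, the alternative belongs to $\Theta$ and to any given neighborhood of $\theta^\circ$.

By (5.13),

$$
|\ell(y,\tilde\phi(t))-\ell(y,\phi(t))|\le C\epsilon h^3e^{C|y|}\,1(|t-t_0|\le3h).
$$

The $\chi^2$ divergence for a curve measured once is therefore at most $C\epsilon^2h^7$. For a curve measured twice, the bivariate relative density has the same lower bound and analogous derivative bounds. Using only its first derivatives, the divergence is at most $C\|g\|^2\le C\epsilon^2h^5$.

The Kullback–Leibler divergence between the two samples is thus at most

$$
C\epsilon^2(nh^7+n^{5/7}h^5)=2C\epsilon^2.
$$

For small $\epsilon$, their total variation distance is at most $1/2$. By Le Cam's two-point argument, the separation between the two targets is a lower rate. We now choose $\beta$, $\gamma$ and $a$.

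(a) Each $\phi_k$ has finitely many zeros. Two such functions cannot be orthogonal unless one of them changes sign, so all but at most one have a zero in $(0,1)$. Let $\phi_k(t_0)=0$, and let $\beta$ be the $k$th coordinate vector. At $x=\phi(t_0)$, the centered variable $\xi_k$ is independent of $W$, which gives (5.13).

Take $a=0$. Choose $\gamma$ on the unit sphere of a fixed $(K+1)$-dimensional space of test functions so that $g$ is orthogonal to $\phi_1,\dots,\phi_K$. Then the new components are orthogonal, $\|g\|_\infty\asymp h^2$ and $\|g\|\asymp h^{5/2}$. Moreover,

$$
\int(\tilde R-R)(s,t)\phi_k(s)\,ds=\omega_kg(t),\qquad\tilde\psi_k-\psi_k=\omega_k^{-1/2}g+O(h^5).
$$

Both targets are separated by at least $ch^2$ uniformly and $ch^{5/2}$ in $L^2$.

(b) Take $\beta=(1,-1)^\top$. Exchangeability of the scores gives (5.13). By (C4), $\phi_1(t_0)\ne0$ and $\phi_1'(t_0)\ne\phi_2'(t_0)$. Fix $\gamma\ge0$. For large $n$, the inner product

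$$
\langle\phi_1+g,\phi_2-g\rangle=\int g\,(\phi_2-\phi_1-g)
$$

has opposite signs at $a=-2$ and $a=2$. Choose $a$ to make it zero. The new components are then orthogonal, and

$$
\tilde\omega_1-\omega_1=2\langle g,\phi_1\rangle+\|g\|^2,\qquad\tilde\omega_2-\omega_2=-2\langle g,\phi_2\rangle+\|g\|^2.
$$

Both differences have modulus of order $h^3=n^{-3/7}$. ∎

### 5.4. Proof of Theorem 3.5

Let $M_l$ be the moment generating function of $\xi_l$. Uniformly in $l$, we have $M_l(x)\le e^{Cx^2}$ for real $x$, and $|M_l(z)-1|\le C|z|^2$ for $|z|\le1$. Hence

$$
M(z,t)=\mathbb E(e^{zY}\mid T=t)=e^{z\mu(t)}\prod_{l\ge0}M_l(z\phi_l(t)).
$$

The product converges absolutely, uniformly in $t$ and bounded $z$. It vanishes only where a factor vanishes. The same bounds show that Lemma 3 applies with any fixed $\tau$.

For partial sums of $X$, the second derivative $\partial_t^2M=\mathbb E\{(zX''+z^2X'^2)e^{z(X+U)}\}$ is bounded uniformly in the number of terms, by the Cauchy–Schwarz inequality. So $\partial_tM(z,\cdot)$ is Lipschitz, uniformly for bounded $z$.

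Write $\hat M(z,t)=n^{-1}\sum_ia_t(T_i)e^{zY_i}$, where $a_t$ is the local-linear weight function on $I_t=[t-h,t+h]\cap[0,1]$. By Lemma 3 and (5.4), the normalized $2\times2$ design matrix is within $O(\delta h^{-1/2})$ of its expectation. That expectation is uniformly positive definite by (C1). Thus, almost surely for large $n$, $[a_t]_{I_t}\le C/h$ and $\int|a_t|\,dP_n\le C$ for all $t$. The weights reproduce affine functions, so (5.4) and Lemma 3 give

$$
\sup_{|z|\le\tau}\sup_t|\hat M(z,t)-M(z,t)|=O(h^2+\delta h^{-1/2})=O(\delta^{4/5})\qquad\text{a.s.}\tag{5.14}
$$

Since $\xi_k$ is sub-Gaussian and not normal, $\rho_k<\infty$. The entire function $M_k$ therefore has a zero $\zeta\ne0$, of multiplicity $N$, say. Consider the open set

$$
\mathcal O=\Big\{t:\ \phi_k(t)\ne0,\ \prod_{l\ne k}M_l\big(\zeta\phi_l(t)/\phi_k(t)\big)\ne0\Big\}.
$$

Its complement is covered by $\{\phi_k=0\}$ and the countably many sets $\{\zeta\phi_l=\zeta'\phi_k\}$, where $l\ne k$ and $M_l(\zeta')=0$. These sets are closed and, by assumption, have empty interior. Baire's theorem shows that $\mathcal O$ is dense.

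For $t_0\in\mathcal O$, choose a small disc $\mathbb D$ around $\zeta/\phi_k(t_0)$, and then a small closed neighborhood $I$ of $t_0$. For $t\in I$, the only zero of $M(\cdot,t)$ in $\mathbb D$ is $\zeta/\phi_k(t)$, with multiplicity $N$, and $|M|\ge c$ on $\partial\mathbb D\times I$.

By (5.14) and Rouché's theorem, almost surely for large $n$, $\hat M(\cdot,t)$ has exactly $N$ zeros in $\mathbb D$ for every $t\in I$. Cauchy's estimate extends (5.14) to the $z$-derivative. Therefore, uniformly on $I$,

$$
\hat z(t)=\frac1{2\pi\mathrm iN}\oint_{\partial\mathbb D}z\,\frac{\partial_z\hat M(z,t)}{\hat M(z,t)}\,dz=\frac{\zeta}{\phi_k(t)}+O(\delta^{4/5})\qquad\text{a.s.}
$$

Taking the ratio of the values at $t_0$ and $t$ proves the theorem. ∎
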